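# Sharp threshold and optimal cost of localizing safe global maximizers in the δ-Lipschitz framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the localization of the global maximizer of an expensive Lipschitz function over a safe region, when each evaluation has an error of at most $\delta$ and the maximizer may never be discarded. The main theorem of Sergeyev, Candelieri, Kvasov and Perego asserts that, in one dimension, local maximizers lying more than $2\delta$ below the maximum are eventually discarded. It is shown here, in any dimension, that the exact threshold is $4\delta$ for arbitrary noise, and $2\delta$ minus the diameter of the noise support for independent identically distributed noise. In particular, it is zero for noise uniform on $[-\delta,\delta]$. Next, the least expected number of evaluations that certifies a localization is determined up to a constant factor, for every noise law and every function whose slope is below the known Lipschitz bound. Finally, an algorithm knowing neither the function nor the law is proposed. It is within a squared logarithm of a method that knows both and uses a slightly larger noise bound. The logarithms disappear under a doubling condition on the noise.

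**Keywords:** safe global optimization; Lipschitz condition; bounded noise; capacity; space-filling curves.

## 1. Introduction

When a controller or an industrial process is tuned on the real system, each evaluation of the objective function $f$ is slow and noisy, and a poor choice of parameters can cause damage. Safe optimization methods therefore evaluate $f$ only at points already known to be acceptable (see [1–3]). If a Lipschitz constant $L$ and a noise bound $\delta$ are available, their conclusions can be made certain.

Sergeyev, Candelieri, Kvasov and Perego [1] follow this approach in one dimension. They first find a safe region and then maximize over it by a variant of Piyavskii's method [4], discarding the points where a majorant falls below the best observed value. Their main result, Theorem 4, asserts that if all other local maxima lie more than $2\delta+\Delta$ below the global one, with $\Delta>0$, then eventually the global maximizer is the only local maximizer left. The number of evaluations is not estimated.

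Much is known about the cost of related tasks. Without noise, the cost of certifying an $\varepsilon$-optimal point in dimension $d$ is of order $L^d\int(\max f-f+\varepsilon)^{-d}dx$ (see [6–8]). Zhao [10] recently removed the logarithm from the lower bound and obtained the analogue, with exponent $d+2$, for Gaussian noise (see also [9]). Regions of near-optimal points are studied in [11, 12]. These results for random noise allow a positive probability of error. Bounded deterministic errors are treated in [7], special known noise laws in [14], and Lipschitz interpolation under noise that reaches its bounds in [13]. We know of no earlier determination, function by function, of the cost of error-free conclusions under a general noise law.

The present paper improves Theorem 4 of [1] in three ways, each valid for any compact safe region in $\mathbb R^d$.

1. For i.i.d. noise whose support has extreme points $a\le b$, the gap $2\delta$ is reduced to $2\delta-(b-a)$, which is optimal, and the expected number of evaluations is bounded. For arbitrary bounded noise the statement of [1] needs a correction: the exact threshold is $4\delta$.
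2. The optimal cost of a certified localization is found for every noise law, with constants independent of the law and no logarithmic loss.
3. A single algorithm is shown to come close to this cost on all problems simultaneously.

Section 2 states the problem and shows what no method can do. Section 3 finds the optimal cost by solving a covering problem. Section 4 introduces and analyzes the algorithm. Section 5 gives examples, and Section 6 concludes. An auxiliary procedure is described in the Appendix.

## 2. Problem statement and limits of localization

Let $\Omega\subset\mathbb R^d$ be a compact set with more than one point, representing the safe region already found. All evaluations, called *trials*, are made in $\Omega$ and are therefore safe. Distances are measured by $\rho(x,y)=L\|x-y\|_2$. As in [1], $L$ exceeds the least Lipschitz constant of $f$:
$$|f(x)-f(y)|\le\lambda\rho(x,y),\qquad x,y\in\Omega,$$
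where $\lambda<1$ is unknown. Let $X^*$ be a global maximizer, $f^*=f(X^*)$, and $s(x)=f^*-f(x)$.

The $k$th trial returns $g_k=f(x_k)+\xi_k$, where $|\xi_k|\le\delta$. Unless stated otherwise, $\xi_k$ is independent of $x_k$ and of the past, and is distributed as a random variable $\xi$ of unknown law. Let $a$ and $b$ be the least and greatest points of its support, and put
$$\kappa=2\delta-(b-a),\qquad F(t)=\mathbb P(\xi\le a+t),\qquad G(t)=\mathbb P(\xi\ge b-t).$$
Both $F$ and $G$ are positive for $t>0$. After $k$ trials define
$$\Gamma_k(x)=\min_{i\le k}\{g_i+\delta+\rho(x,x_i)\},\qquad \Phi_k(x)=\max_{i\le k}\{g_i-\delta-\rho(x,x_i)\},$$
$$u_k=\max_\Omega\Gamma_k,\qquad l_k=\max_\Omega\Phi_k=\max_{i\le k}g_i-\delta,$$
and, for an accuracy $\varepsilon\ge0$,
$$R_k=\{x\in\Omega:\Gamma_k(x)\ge l_k\},\qquad Z_k=\{x\in R_k:\Phi_k(x)\le u_k-\varepsilon\}.$$
These sets are compact and decrease with $k$. The majorant of [1] is $\Gamma_k+\delta$, so $R_k$ is exactly the region $\widehat\Omega\setminus N_g^k$ of their Theorem 4.

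**Definition 1.** An $L$-Lipschitz function $\varphi$ on $\Omega$ is *consistent* if $|\varphi(x_i)-g_i|\le\delta$ for all trials made. A method, possibly randomized, is *reliable* if, whenever it stops, it returns a set $R$ and a number $v$ such that every consistent $\varphi$ has all its global maximizers in $R$ and satisfies $v-\varepsilon<\varphi<v$ on $R$. For given $f$ and noise law, $T^*(\delta,\varepsilon)$ is the infimum of the expected number of trials over all reliable methods.

Thus $X^*\in R\subset\{s<\varepsilon\}$. The infimum includes methods designed with full knowledge of $f$ and of the law. If the bound $\delta$ is increased while the law is kept fixed, $T^*$ cannot decrease.

**Lemma 1.** *The set $R_k$ consists of all global maximizers of consistent functions. A reliable method can stop after $k$ trials if and only if $Z_k=\emptyset$. The returned number satisfies $u_k<v$ and $\Phi_k>v-\varepsilon$ on $R_k$.*

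*Proof.* An $L$-Lipschitz $\varphi$ is consistent exactly when $\Phi_k\le\varphi\le\Gamma_k$. At a global maximizer $x$ of such a function, $\Gamma_k(x)\ge\varphi(x)\ge l_k$. Since $f$ is consistent, so are $\Phi_k$, $\Gamma_k$ and $\min\{\Gamma_k,l_k\}$, and the set of maximizers of the last one is $R_k$. Hence a valid answer has $R\supset R_k$ and $u_k<v<\min_{R_k}\Phi_k+\varepsilon$. Such a $v$ exists exactly when $Z_k=\emptyset$, and then $(R_k,v)$ is valid. ∎

**Theorem 1.** *However the trial points are chosen:*

*i. almost surely $R_k\supset\{s\le\kappa\}$ for all $k$;*

*ii. there is a deterministic noise bounded by $\delta$ for which $R_k\supset\{s\le4\delta\}$ for all $k$.*

*Proof.* Almost surely
$$\Gamma_k\ge f+a+\delta,\qquad \Phi_k\le f+b-\delta. \tag{1}$$
So $l_k\le f^*+b-\delta$, and (i) follows. For (ii), let a trial at $x$ return $g(x)=\min\{f(x)+\delta,f^*-\delta\}$. Then $|g-f|\le\delta$ and $l_k\le f^*-2\delta$. As $g$ is $L$-Lipschitz, $\Gamma_k\ge g+\delta\ge f^*-2\delta$ on $\{s\le4\delta\}$. ∎

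A gap of $2\delta+\Delta$ is therefore insufficient when the noise is merely bounded and $\Delta$ is small. It is also not enough to evaluate only at maximizers of the majorant. Take $L=\delta=1$, $\xi=0$ and $\Omega=[0,42]$. Let $f$ be piecewise linear with values $0,1,0,11$ at $0,10,20,42$, and start with trials at $0,20,42$. Then $u_k\ge12$ always, while $\Gamma_k\le11$ on $[0,20]$, so this interval receives no further trial. Hence $\Gamma_k(10)=11>l_k=10$ forever, although $s(10)=10\delta$.

Below, $C$ denotes constants depending only on $d$, $\lambda$ and, where they occur, the parameters $A$, $B$, $\theta$. The sign $\asymp$ means equality up to such constants.

## 3. An optimal covering of the safe region

Each trial settles the status of a ball whose radius depends on the noise. We show that it is optimal, up to a constant, to evaluate always at the first unsettled point along a space-filling curve. Ordered coverings without noise go back to Evtushenko [5], and such curves are a standard tool of global optimization [15]. Capacities govern non-adaptive random coverings [17] and hitting probabilities [18], and our energy argument follows that tradition.

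Fix nested dyadic grids of half-open cubes, in which cubes of *generation* $j\in\mathbb Z$ have $\rho$-diameter $2^j$. Position them so that $\Omega$ lies in one cube $Q_0$ of generation $j_0$, where $\varepsilon\le2^{j_0}\le C(\operatorname{diam}_\rho\Omega+\varepsilon)$.

There is a Peano curve $H$ from $[0,1]$ onto $\overline{Q_0}$ that carries Lebesgue measure to normalized volume and satisfies $\rho(H(t),H(t'))\le M|t-t'|^{1/d}$, where $M/2^{j_0}$ depends only on $d$ (see [15, 16]). Put
$$\tau(x)=\min H^{-1}(x),\qquad \rho'(x,y)=M|\tau(x)-\tau(y)|^{1/d}\ge\rho(x,y).$$
Every nonempty compact subset of $\Omega$ has a *first point*, the one with the least $\tau$. We write $\mu^2$ for the product measure $\mu\otimes\mu$.

**Lemma 2.** *Let $|r(x)-r(y)|\le\rho(x,y)$ on $\Omega$, let $m(x,y)=\min\{r(x),r(y)\}$, and let $A\ge1$. For every finite Borel measure $\mu$ on $\Omega$,*
$$\mu^2\{\rho<Am\}\le C\mu^2\{\rho'<m\}\le C\mu^2\{\rho<m\}.$$

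*Proof.* The second inequality follows from $\rho\le\rho'$. For the first, put $\sigma_j=(2^j/M)^d$ and partition $\{r>0\}$ into cells
$$E_{j,i}=\{x:\ 2^j\le r(x)<2^{j+1},\ \ i\sigma_j\le\tau(x)<(i+1)\sigma_j\}.$$
Any two points of one cell satisfy $\rho'<2^j\le m$.

Call $E_{j,i}$ and $E_{j',i'}$ neighbours if they contain points $x$ and $y$, respectively, with $\rho(x,y)<Am(x,y)$. Then $r(x)$ and $r(y)$ differ by a factor less than $1+A$, so $|j-j'|\le C$. Fix $E_{j,i}$ and $j'$. The curve maps the intervals $[i'\sigma_{j'},(i'+1)\sigma_{j'})\cap[0,1]$ of all the neighbours into one ball of radius $C2^{j'}$. The preimage of this ball has measure at most $C\sigma_{j'}$. The intervals are disjoint, and all but at most one have length $\sigma_{j'}$. Hence each cell has at most $C$ neighbours.

Summing $2\mu(E)\mu(E')\le\mu(E)^2+\mu(E')^2$ over pairs of neighbours gives $\mu^2\{\rho<Am\}\le C\sum_E\mu(E)^2\le C\mu^2\{\rho'<m\}$. ∎

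**Definition 2.** Let $\psi:\mathbb R\to\mathbb R$ be 1-Lipschitz. Trial $k$ *covers* $x$ if $\rho(x,x_k)<\psi(g_k)$. Put $r_\xi(x)=\psi(f(x)+\xi)$, $m_\xi(x,y)=\min\{r_\xi(x),r_\xi(y)\}$, and
$$I_A(\mu)=\iint\mathbb P\{\rho(x,y)<Am_\xi(x,y)\}\,\mu(dx)\mu(dy),\qquad \operatorname{Cap}(\psi)=\frac1{\inf_\mu I_1(\mu)}\in[1,\infty],$$
where the infimum is over probability measures on $\Omega$. A subsequence of trials is a *$\psi$-sweep* if membership in it is decided before each trial, $\tau$ is nondecreasing along it, and none of its points is covered by an earlier member.

**Theorem 2.** *i. The expected number of trials in a $\psi$-sweep is at most $C\operatorname{Cap}(\psi)$.*

*ii. For any method, the first $n$ trials cover $\Omega$ with probability at most $Cn/\operatorname{Cap}(\psi)$.*

*Proof.* (i) Fix $y\in\Omega$. At most one member $k$ of the sweep satisfies both $\tau(x_k)\le\tau(y)$ and $\rho'(x_k,y)<\psi(g_k)$. Indeed, if $k<k'$ both did, then $\tau(x_k)\le\tau(x_{k'})\le\tau(y)$. This gives $\rho(x_k,x_{k'})\le\rho'(x_k,y)<\psi(g_k)$, so trial $k$ would cover $x_{k'}$.

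Let $\omega(E)$ be the expected number of members $k\le n$ with $x_k\in E$. Since $\xi_k$ is independent of everything decided before trial $k$, taking expectations gives
$$\int\mathbb P\{\tau(x)\le\tau(y),\ \rho'(x,y)<r_\xi(x)\}\,\omega(dx)\le1 .$$
Integrate against $\omega(dy)$ and add the same inequality with $x$ and $y$ exchanged. This yields $\mathbb E\,\omega^2\{\rho'<m_\xi\}\le2\omega(\Omega)$. By Lemma 2, applied for each value of $\xi$,
$$\omega(\Omega)^2/\operatorname{Cap}(\psi)\le I_1(\omega)\le C\omega(\Omega).$$
Thus $\omega(\Omega)\le C\operatorname{Cap}(\psi)$, and we let $n\to\infty$.

(ii) We adapt the nearest-point proof of the maximum principle for potentials [19]. Put $A=2/(1-\lambda)$, take a probability measure $\mu$, and let
$$U(z)=\int\mathbb P\{\rho(z,x)<Am_\xi(z,x)\}\,\mu(dx),\qquad \Omega_0=\{U\le2I_A(\mu)\}.$$
By Fatou's lemma $U$ is lower semicontinuous, so $\Omega_0$ is compact. By Markov's inequality $\mu(\Omega_0)\ge1/2$.

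Consider a trial at $y$ with noise $\xi$, and let $z$ be a point of $\Omega_0$ nearest to $y$. If the trial covers $x\in\Omega_0$, then $\rho(z,y)\le\rho(x,y)<r_\xi(y)$. Since $r_\xi$ is $\lambda$-Lipschitz for $\rho$, both $r_\xi(x)$ and $r_\xi(z)$ are at least $(1-\lambda)r_\xi(y)$. Hence
$$\rho(z,x)<2r_\xi(y)\le Am_\xi(z,x).$$
So, given the past, the expected $\mu$-measure of the part of $\Omega_0$ covered by the trial is at most $U(z)\le2I_A(\mu)$. Therefore $n$ trials cover $\Omega_0$ with probability at most $4nI_A(\mu)$, which is at most $CnI_1(\mu)$ by Lemma 2. Take the infimum over $\mu$. ∎

For real $l$ and $v$ put
$$q(l)=\mathbb P(f^*+\xi-\delta\ge l),\qquad \psi_v(g)=v-\delta-g,$$
$$\psi_{l,v}(g)=\max\{l-\delta-g,\ g-\delta-v+\varepsilon\}.$$
After $k$ trials, a point $x$ is $\psi_v$-covered exactly when $\Gamma_k(x)<v$. It is $\psi_{l,v}$-covered exactly when $\Gamma_k(x)<l$ or $\Phi_k(x)>v-\varepsilon$.

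**Theorem 3.** *For every $\Omega$, $f$, noise law and $\varepsilon>0$, with constants depending only on $d$ and $\lambda$,*
$$T^*(\delta,\varepsilon)\asymp\inf_{l,v}\Big\{\frac1{q(l)}+\operatorname{Cap}(\psi_v)+\operatorname{Cap}(\psi_{l,v})\Big\}.$$

*Proof.* For the upper bound, fix $l$ and $v$, and evaluate at $X^*$ until $l_k\ge l$. This takes $1/q(l)$ trials on average. Then evaluate at the first point not yet $\psi_v$-covered until none is left, and do the same for $\psi_{l,v}$. These are two sweeps, so Theorem 2(i) bounds their cost. At the end $u_k<v$, and every $x\in R_k$ has $\Gamma_k(x)\ge l$, whence $\Phi_k(x)>v-\varepsilon>u_k-\varepsilon$. Thus $Z_k=\emptyset$, whatever function produced the data, and the method is reliable.

For the lower bound, let a reliable method make $T$ trials, with $\mathbb ET<\infty$. Put $n=\lceil4\mathbb ET\rceil$, so that $\mathbb P(T\le n)\ge3/4$. If the method stops earlier, add arbitrary trials up to $n$. Let $V$ be the returned number if $T\le n$, and $u_n+1$ otherwise. Choose quartiles $l$ and $v$ with
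$$\mathbb P(l_n\ge l)\ge\tfrac14,\quad \mathbb P(l_n\le l)\ge\tfrac34,\quad \mathbb P(V\le v)\ge\tfrac14,\quad \mathbb P(V\ge v)\ge\tfrac34 .$$
A union bound gives $1/4\le nq(l)$. If $V\le v$, then $u_n<v$, so $\Omega$ is $\psi_v$-covered. The event $\{T\le n,\ l_n\le l,\ V\ge v\}$ has probability at least $1/4$. On it, $\Gamma_n<l$ outside $R_n$, and $\Phi_n>v-\varepsilon$ on $R_n$ by Lemma 1, so $\Omega$ is $\psi_{l,v}$-covered. By Theorem 2(ii), both capacities are at most $Cn$. ∎

## 4. Global maximization with an unknown noise law

The method in the last proof was given $X^*$, $l$ and $v$. The next one uses only $\Omega$, $L$, $\delta$, $\varepsilon$ and a parameter $\theta\in(0,1]$. Put $\eta=\theta\varepsilon$.

**Algorithm 1.** Make a trial at the first point of $\Omega$. Repeat the following cycle, in which $k$ is the current number of trials, and stop as soon as $Z_k=\emptyset$.

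1. Evaluate at the first maximizer of $\Gamma_k$.
2. Evaluate at the first maximizer of $\Gamma_k-\Phi_k$ over $R_k$.
3. List the multiples $v$ of $\eta$ in $(l_k,l_k+\varepsilon]$. For each, evaluate at the first point of $\{\Gamma_k\ge v\}$ if this set is nonempty.
4. Evaluate at the first point of $Z_k$.
5. Make the next trial requested by Algorithm 2 (see the Appendix).

If $\varepsilon=0$, only Steps 1 and 2 are executed. Step 1 is Piyavskii's rule, and Step 2 is the uncertainty rule of [2]. A cycle has at most $5+1/\theta$ trials. With the answer from Lemma 1, the algorithm is reliable.

For a positive continuous $w$ on $\Omega$, let $N_j(w)$ be the number of cubes of generation $j$ that meet the *layer* $\{2^j\le w<2^{j+1}\}$. Write $F_c(t)=F(ct)$ and
$$S(w,F)=\sum_j\frac{N_j(w)}{F(2^j)}<\infty,$$
and similarly for $G$. Such layered sums follow [7–9]. By (1), the functions
$$e_k^+=\Gamma_k-f-a-\delta,\qquad e_k^-=f+b-\delta-\Phi_k$$
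are nonnegative. Their sum is $\Gamma_k-\Phi_k-\kappa$.

**Lemma 3.** *For any method, the expected number of $k$ with $e_k^+(x_{k+1})\ge w(x_{k+1})/8$ is at most $32^dS(w,F_{1/32})$. The same holds for $e_k^-$ with $G$ in place of $F$.*

*Proof.* Split each cube counted by $N_j(w)$ into $32^d$ cubes of generation $j-5$ and intersect them with the layer. After a trial in such a piece with $\xi\le a+2^{j-5}$, we have $e^+\le3\cdot2^{j-5}<w/8$ on the piece forever. So the piece receives on average at most $1/F(2^{j-5})$ of the counted trials. The case of $e^-$ is symmetric. ∎

The next lemma uses the observation from [10] that a single trial is relevant to only a bounded number of cells, over all scales together.

**Lemma 4.** *For $\varepsilon>0$ and $w=s+\theta\varepsilon$, we have $S(w,F_{2/\theta})\le CT^*(\delta,\varepsilon)$.*

*Proof.* In each cube counted by $N_j(w)$ select a point $x$ of the layer. When a reliable method stops, $\Gamma_k(x)<v<f^*+\varepsilon$. So some trial, at a point $y$ and with noise $\xi$, satisfies
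$$\xi+\delta+\rho(x,y)<s(y)+\varepsilon\le w(y)/\theta .$$
Since $s(y)\le s(x)+\lambda\rho(x,y)$, also $\xi+\delta+(1-\lambda)\rho(x,y)<w(x)/\theta$. Therefore $\xi-a\le\xi+\delta<2^{j+1}/\theta$, and $y$ is *close* to $x$ in the sense that
$$\theta(1-\lambda)\rho(x,y)<\min\{w(x),w(y)\}.$$
Each trial meets the condition on $\xi$ with conditional probability at most $F(2^{j+1}/\theta)$. Hence a method that stops almost surely makes on average at least $1/F(2^{j+1}/\theta)$ trials close to $x$.

Closeness implies $w(x)\asymp w(y)$, and selected points of one layer lie in distinct cubes. So each $y$ is close to at most $C$ selected points. Summing over these points proves the lemma. ∎

We can now sharpen the localization theorem of [1].

**Theorem 4.** *Let $\Delta>0$, $w=\max\{s-\kappa,0\}+\Delta$ and $\Sigma=S(w,F_{1/32})+S(w,G_{1/32})$. Algorithm 1 has the following properties.*

*i. If $\varepsilon=0$, the first index $k^*$ with $R_{k^*}\subset\{s<\kappa+\Delta\}$ satisfies $\mathbb Ek^*\le C\Sigma$. In particular, if*
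$$f(X^*)>f(x')+2\delta-(b-a)+\Delta$$
*for every local maximizer $x'\ne X^*$, then $X^*$ is the only local maximizer in $R_k$ for all $k\ge k^*$.*

*ii. If $\varepsilon=2\kappa+\Delta$, the algorithm stops after at most $C\Sigma$ trials on average.*

*iii. If $\varepsilon=0$ and the errors are arbitrary numbers in $[-\delta,\delta]$, then $R_k\subset\{s<4\delta+\Delta\}$ for all large $k$.*

*Proof.* The sequence $W_k=\max_{R_k}(\Gamma_k-\Phi_k)$ is nonincreasing. Let $x\in R_k$. As $\Gamma_k$ attains its maximum in $R_k$, we have $u_k\le l_k+W_k\le\Gamma_k(x)+W_k$, and so
$$s(x)\le u_k-\Phi_k(x)\le2W_k. \tag{2}$$
For random noise, the relations $\Gamma_k(x)\ge\Phi_k(X^*)$ and $X^*\in R_k$ also give
$$s(x)\le\kappa+e_k^+(x)+e_k^-(X^*)\le\kappa+2(W_k-\kappa). \tag{3}$$
While $W_k\ge\kappa+\Delta/2$, it follows from (3) that the point $x$ chosen at Step 2 satisfies
$$w(x)\le4(W_k-\kappa)=4\big(e_k^+(x)+e_k^-(x)\big).$$
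One of $e_k^\pm(x)$ is thus at least $w(x)/8$. By Lemma 3, $W_k<\kappa+\Delta/2$ after at most $C\Sigma$ trials on average. Then (3) gives (i), and (2) gives $Z_k=\emptyset$ in (ii).

For arbitrary errors, $\Gamma_k(x)-\Phi_k(x)\le2\delta+2\rho(x,x_i)$ for all $i\le k$. While $W_k\ge2\delta+\Delta/2$, Step 2 therefore chooses a point at distance at least $\Delta/4$ from all earlier ones. By compactness this happens finitely often, and (2) gives (iii). ∎

By Theorem 1, the thresholds $\kappa$ and $4\delta$ are optimal for every $f$. The threshold $2\kappa$ in (ii) is optimal whenever $s(x)=\kappa$ for some $x$, because (1) keeps this point in $Z_k$ if $\varepsilon\le2\kappa$.

It remains to compare Algorithm 1 with the best method for the given problem. Put $\Lambda=\ln(2+\operatorname{diam}_\rho\Omega/\varepsilon)$.

**Theorem 5.** *Let $\varepsilon>0$, and let $T$ be the number of trials of Algorithm 1.*

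*i. For every noise law, $\mathbb ET\le C\Lambda^2\,T^*(\delta+\theta\varepsilon,\varepsilon)$.*

*ii. If $F(2t)\le BF(t)$ for all $t>0$, then $\mathbb ET\le C\,T^*(\delta+\theta\varepsilon,\varepsilon)$.*

*iii. If, in addition, $\kappa=0$ and $G\ge F/B$, then $\mathbb ET\asymp T^*(\delta,\varepsilon)\asymp S(s+\varepsilon,F)$.*

*Proof.* For (i) and (ii), assume that $T'=T^*(\delta+\eta,\varepsilon)$ is finite. Apply Theorem 3 with the bound $\delta+\eta$, take nearly optimal levels $l',v'$, and put $l=l'+\eta$ and $v=v'-\eta$. In the notation corresponding to $\delta$, this gives
$$1/q(l)+\operatorname{Cap}(\psi_v)+\operatorname{Cap}(\psi_{l-2\eta,\,v+2\eta})\le CT'. \tag{4}$$

The unit mass at $X^*$ shows that $\operatorname{Cap}(\psi)\ge1/\mathbb P\{\psi(f^*+\xi)>0\}$. Finiteness of the first two terms of (4) thus gives $l\le f^*<v$. The first entry of the maximum defining $\psi_{l-2\eta,v+2\eta}(f^*+\xi)$ is then negative, so the third term is at least $1/q(v+2\eta-\varepsilon)$. Increasing $l$ cannot increase that term. After doubling $C$ in (4), we may therefore assume
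$$l\ge v+2\eta-\varepsilon. \tag{5}$$

Divide the run into three consecutive stages: until $l_k\ge l-\eta$, then until $u_k<v+\eta$, and then until the algorithm stops.

Let $\bar v$ be the multiple of $\eta$ in $[v,v+\eta)$. During the second stage, (5) gives $l_k\le f^*<\bar v\le l_k+\varepsilon$. So each complete cycle contains a trial at the first point of $\{\Gamma_k\ge\bar v\}$. These sets decrease and contain no $\psi_v$-covered points, so the trials form a $\psi_v$-sweep.

During the third stage, points of $Z_k$ satisfy $\Gamma_k\ge l-2\eta$ and $\Phi_k\le v+2\eta-\varepsilon$. Hence the trials of Step 4 form a $\psi_{l-2\eta,v+2\eta}$-sweep. By Theorem 2(i) and (4), these two stages take at most $CT'$ trials on average.

By Lemma 5 of the Appendix, the first stage takes on average at most $C\Lambda^2(T^*(\delta,\varepsilon)+1/q(l))\le C\Lambda^2T'$ trials. This proves (i).

For (ii), we bound the first stage through Step 1. Its point $x$ has $e_k^+(x)\ge s(x)$, since $u_k\ge f^*+a+\delta$. If $s(x)>\eta$, this exceeds $(s(x)+\eta)/2$. By Lemma 3, the doubling condition and Lemma 4, the expected number of such trials is at most
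$$CS(s+\eta,F_{1/32})\le CS(s+\eta,F_{2/\theta})\le CT'.$$
Each remaining trial of Step 1 has $s(x)\le\eta$ and ends the stage with conditional probability at least $q(l)$. Together with (4), this proves (ii).

For (iii), apply Theorem 4(ii) with $\Delta=\varepsilon$, and Lemma 4 with $\theta=1$. Under the assumptions on $F$ and $G$ they give
$$T^*(\delta,\varepsilon)\le\mathbb ET\le CS(s+\varepsilon,F)\le CT^*(\delta,\varepsilon).\qquad∎$$

## 5. Examples

**Explicit rates.** Let $\Omega$ be a cube, $0<\varepsilon\le\operatorname{diam}_\rho\Omega$ and $\kappa=0$. Let $F(t)$ and $G(t)$ be within fixed factors of $\min\{1,t/\delta\}^\alpha$, where $\alpha\ge0$. With constants that also depend on $\alpha$ and these factors, Theorem 5(iii) gives
$$\mathbb ET\asymp T^*(\delta,\varepsilon)\asymp L^d\int_\Omega\max\Big\{1,\frac{\delta}{s(x)+\varepsilon}\Big\}^{\alpha}\frac{dx}{(s(x)+\varepsilon)^d}.$$

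The sum is converted to the integral as in [8]. With $w=s+\varepsilon$, layer $j$ has volume at most $N_j(w)(2^j/L)^d$. Conversely, select a point of the layer in each counted cube. The $\rho$-balls in $\Omega$ of radius $2^{j-1}$ around these points have volume of order $(2^j/L)^d$, lie in $\{2^{j-1}\le w<2^{j+2}\}$, and overlap at most $C$ times over all $j$.

For uniform noise $\alpha=1$. If $s(x)$ is of order $\|x-X^*\|^2$, an error-free localization then costs $\Theta(\varepsilon^{-d/2-1})$ trials. The bounds based on averaging [9, 10] are of order at least $\varepsilon^{-d/2-2}$ and allow errors. For $\alpha>2$ the comparison is reversed, and certainty has a polynomial price.

**The enlargement of $\delta$ in Theorem 5(i) cannot be dropped.** Let $L=\delta=1$, $\varepsilon=3$ and $\Omega=[0,1]\cup\{9\}$. For $z\in[0,1]$ and $0<\gamma\le0.1$, put $f(9)=-2$ and $f(x)=\max\{0,\gamma-|x-z|/2\}$ on $[0,1]$, so that $\lambda=1/2$. Let $\xi=\pm1$ with probability $\gamma$ each, and $\xi=0$ otherwise.

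Trials with zero noise at $0,\frac12,1,z,9$ give $\Gamma_k(9)<l_k$, $u_k\le\gamma+\frac54$, and $\Phi_k\ge-\frac54$ on $[0,1]$. Then $Z_k=\emptyset$. Repeating these five trials shows that $T^*(1,3)\le5/0.8^5<16$.

On the other hand, while all results are $0$ on $[0,1]$ and $-2$ at $9$, we have $\Gamma_k(9)\ge-1\ge l_k$, $\Phi_k(9)\le-3$ and $u_k\ge1$. So $9\in Z_k$. If $z$ is uniformly distributed, the first $n$ results are of this kind with probability at least $1-6\gamma n$. Taking $n=\lfloor1/(12\gamma)\rfloor$ shows that every reliable method needs, for some $z$, at least $1/(24\gamma)$ trials on average. This is unbounded as $\gamma\to0$, while $\Lambda$ is fixed.

## 6. Conclusions

The gap needed to separate the global maximizer with certainty has been determined in every dimension. It equals $2\delta-(b-a)$ for i.i.d. noise and $4\delta$ for arbitrary bounded noise. The optimal cost of a certified localization has been expressed through capacities, uniformly over noise laws, and one algorithm has been shown to approach it in the sense of Theorem 5.

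Only evaluations of $f$ have been counted. The computation of trial points and the initial expansion of the safe region are not included. We do not know whether the factor $\Lambda^2$ in Theorem 5(i) can be removed.

## Appendix. Search by comparisons

This procedure is an elimination scheme in the spirit of [20], applied to minima of blocks of trials. It only proposes trial points, so its mistakes cannot affect reliability.

Define $j_1$ by $2^{j_1}\le\eta/4<2^{j_1+1}$, and let $J$ be the number of cubes of generations $j_1,\dots,j_0$ in $Q_0$. In each such cube $Q$ meeting $\Omega$, fix a point $x_Q\in Q\cap\Omega$. Put
$$c=\lceil16/\theta\rceil,\qquad \beta=\frac1{16(c+1)},\qquad \nu=\lceil\beta^{-2}\ln(16J)\rceil .$$
Both $\nu$ and $j_0-j_1+1$ are at most $C\Lambda$.

**Algorithm 2.** For $n=1,2,4,\dots$ execute the following round. Set $\mathcal A=\{Q_0\}$ and perform these steps for $j=j_0,j_0-1,\dots,j_1$.

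1. Put $m=\lfloor n/|\mathcal A|\rfloor$. Abandon the round if $m=0$.
2. For each $Q\in\mathcal A$, make $\nu$ blocks of $m$ trials at $x_Q$. Let $Y_{Q,i}$ be the least result in block $i$.
3. Say that $Q'$ *beats* $Q$ if $Y_{Q',i}>Y_{Q,i}+2^j$ for at least $(\frac12+\beta)\nu$ indices $i$. Remove all beaten cubes. Abandon the round if none is left.
4. If $j>j_1$, replace the remaining cubes by their subcubes of generation $j-1$ that meet $\Omega$.

End the round with $n$ trials at $x_Q$ for one remaining cube $Q$.

**Lemma 5.** *Let $q(l)>0$. On average, Algorithm 2 obtains a result $g$ with $g-\delta\ge l-\eta$ within $C\Lambda^2(T^*(\delta,\varepsilon)+1/q(l))$ of its trials.*

*Proof.* Write $T^*=T^*(\delta,\varepsilon)$ and assume it is finite. Call generation $j$ *good* if, at its start, $\mathcal A$ contains the cube $Q^*\ni X^*$ and $s<2^{j+3}$ on $Q\cap\Omega$ for all $Q\in\mathcal A$. Generation $j_0$ is good.

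In a good generation, $w=s+\eta<2^{j+4}$ on these cubes. By Lemma 4,
$$|\mathcal A|\le8^d\sum_{i\le j+3}N_i(w)\le8^dF(c2^j)\,S(w,F_{2/\theta})\le C_1T^*F(c2^j).$$
Let $n\ge2C_1T^*$. Then $m\ge1/F(c2^j)$, so the least noise value in a block lies in $[a,a+c2^j]$ with probability at least $1-1/e>1/2$.

The difference $D$ of two independent such values is symmetric. Covering $[a,a+c2^j]$ by $c+1$ disjoint half-open intervals of length $2^j$ and applying the Cauchy–Schwarz inequality gives $\mathbb P(|D|<2^j)\ge4\beta$. Consequently,
$$\mathbb P(D>0)\le\tfrac12,\qquad \mathbb P(D>-2^j)\ge\tfrac12+2\beta .$$

For $Q'\neq Q$, the difference $Y_{Q',i}-Y_{Q,i}$ is distributed as $f(x_{Q'})-f(x_Q)+D$. Also $s(x_{Q^*})\le2^j$. By Hoeffding's inequality, each of the following events has conditional probability at most $e^{-2\beta^2\nu}\le1/(16J)$:

- a given cube beats $Q^*$;
- $Q^*$ fails to beat a given cube $Q$ with $s(x_Q)\ge3\cdot2^j$.

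If none of them occurs, $Q^*$ remains, and every remaining cube has $s(x_Q)<3\cdot2^j$. Then $s<2^{j+2}$ on these cubes, and the next generation is good.

There are at most $2J$ such events in a round. With probability at least $7/8$, the final $n$ trials are therefore made at a point with $s<3\cdot2^{j_1}<\eta$. If also $n\ge3/q(l)$, they all miss the required result with probability at most $e^{-3}<1/8$.

Thus each round with $n\ge\max\{2C_1T^*,3/q(l)\}$ fails with conditional probability at most $1/4$. A round takes at most $C\Lambda^2n$ trials and $n$ doubles between rounds, so summing a geometric series completes the proof. ∎
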